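# Weighting Is Not Sampling: What LIME Computes at a Finite Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A local explanation can be made local by weighting its samples or by changing its sampler. The GLIME framework rests on the fact that the two are interchangeable when the number of samples is infinite. We ask which unweighted method a weighted one corresponds to when it has $n$ samples and $d$ features. For unregularized surrogates in high dimension, we show that the weighting function $\pi$ acts as the saturated function $h=\pi/(\pi+\kappa)$, where $n\,\mathbb Eh=d$. The method estimates the explanation of the sampler tilted by $h$, and its $n$ samples are worth $d^2/(n\,\mathbb Eh^2)$ unweighted ones. The result holds for every bounded black-box model and needs no bound on the range of the weights. For image LIME, it shows that exponentially many samples can be worth only $O(d)$. It also shows that the disagreement between two random seeds rises and falls on the order of $d$ times as the budget grows. At the default kernel width, as $d\to\infty$, a vanishing relative increase of the budget can multiply this disagreement by more than 370.

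## 1 Introduction

Which neighborhood does a LIME explanation describe? How many of its samples count? Will a larger budget make two runs agree better? LIME [1] draws perturbations of an input, weights them by proximity, and fits a linear model to the predictions. Its theory answers these questions once the budget is large enough for the fit to converge [2, 3, 4].

Tan, Tian and Li [2] observed that, in this limit, the weights can be absorbed into the sampler. This turns LIME into the unweighted method GLIME-Binomial. Their convergence guarantee for LIME needs a number of samples exponential in $d$. They also found experimentally that removing the regularizer makes LIME much more stable at budgets far below that guarantee. This suggests a finite-sample question: **with $n$ samples, which unweighted GLIME method does a weighted method imitate, and with how many samples?**

Our contributions are the following.

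- We identify both the sampler and the number of samples, with an asymptotically exact formula for the squared error (Theorem 3.2). The weights may depend on the features in a general way, as ALIME's do [5].
- We evaluate the answer for image LIME, from $n\gg d$ up to an exponential budget (Theorem 4.1).
- We prove that LIME's instability oscillates as samples are added, once for each Hamming shell around the explained image (Corollary 4.2).

## 2 Preliminary

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for the norm of a random variable. Limits are taken as $d\to\infty$, and all objects may depend on $d$. The symbols $O_P$ and $o_P$ refer to the random samples. The relation $a\asymp b$ means that $a/b$ stays between two positive constants.

### 2.2 Weighted and unweighted explanations

A perturbation $z$ is drawn from a sampler $P$. It has features $x(z)\in\mathbb R^d$, a weight $\pi(z)>0$, and a prediction $f(z)\in[0,1]$. From $n>d$ independent perturbations, the method returns
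$$\hat w\in\arg\min_v\sum_{i=1}^n\pi(z_i)\big(f(z_i)-v^\top x(z_i)\big)^2 .$$
This is the variant called "LIME+$\lambda=0$" in [2]. For a distribution $\mu$, the unweighted GLIME explanation is
$$w(\mu)=\arg\min_v\mathbb E_\mu(f-v^\top x)^2 .$$
For fixed $d$ and $n\to\infty$, the limit of $\hat w$ is $w(\widetilde P)$, where $\widetilde P\propto\pi P$ [2].

In image LIME, $x=z$ is uniform on $\{0,1\}^d$ and $\pi=e^{-k/\sigma^2}$, where $k$ is the number of removed super-pixels. Then $\widetilde P$ removes each super-pixel independently with probability $q_\sigma=1/(1+e^{1/\sigma^2})$. This is GLIME-Binomial with width $\sigma$, and we denote its explanation by $w^{\rm Bin}(\sigma)$.

## 3 A finite-sample equivalence between weighting and sampling

### 3.1 The effective sampler and the effective budget

Let $\kappa>0$ be the unique number such that
$$h=\frac{\pi}{\pi+\kappa}\qquad\text{satisfies}\qquad n\,\mathbb E_Ph=d .$$
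The proof will show that $h(z_i)$ approximates the leverage of sample $i$. A sample with $\pi\gg\kappa$ is already interpolated, so raising its weight changes little. Define
$$g=h(1-h),\qquad D=n\,\mathbb E_Pg,\qquad Q=\frac nd\,hP,\qquad Q'=\frac nD\,gP .$$
Both $Q$ and $Q'$ are probability distributions. We call $Q$ the **effective sampler**. The **effective budget** is
$$N=\frac{d^2}{n\,\mathbb E_Ph^2}=\frac d{\mathbb E_Qh}=\frac{d^2}{d-D}.$$
It satisfies $d<N\le n$, with $N=n$ only for constant weights.

### 3.2 A weighted method imitates GLIME with sampler $Q$ and $N$ samples

**Assumption 3.1.** For some $K\ge2$, the following hold.

- **(A1)** For $\mu\in\{Q,Q'\}$, every $B\in\mathbb R^{d\times d}$ and every $p\ge1$,
$$\big\|\,\|Bx\|-\|B\|_F\big\|_{L^p(\mu)}\le Kp\|B\|.$$
- **(A2)** $\mathbb E_Q\,xx^\top\succeq K^{-2}I$.

Neither condition involves $f$.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 3.1 holds and $\varepsilon:=K^{C_0}\sqrt d/D\to0$. Let $r=f-w(Q)^\top x$. Then, uniformly in $f$ and in the deterministic unit vector $v$,*
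$$v^\top(\hat w-w(Q))=O_P(\varepsilon),\qquad \|\hat w-w(Q)\|^2=\frac dD\Big(\mathbb E_Q[hr^2]+O_P(\varepsilon)\Big).$$

The proof is in Appendices B.1–B.3. The leading term of the squared error equals
$$\frac{d}{N-d}\cdot\frac{\mathbb E_Q[hr^2]}{\mathbb E_Qh}.$$

The theorem also applies to unweighted GLIME with sampler $Q$ and $\lceil N\rceil$ samples. That method has the same center $w(Q)$ and the leading term $\frac d{N-d}\mathbb E_Qr^2$. The two leading terms differ only in how the squared residual is averaged. This agreement of center and error is what we mean by equivalence.

### 3.3 The equivalence covers general weighting functions

**Proposition 3.3.** *Suppose the coordinates of $x$ under $P$ are independent and standardized, and are Gaussian, Laplace, uniform, or Bernoulli with a fixed parameter.*

*(a) For every $\pi$, condition (A1) holds with $K=O(\log(2n/D))$.*

*(b) If $x$ is Gaussian and $\log\pi$ is $\Lambda$-Lipschitz in $x$, then*
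$$\mathbb E_Qxx^\top\succeq(1+\Lambda)^{-2}I,\qquad D\ge \frac{d(1-d/n)}{1+\Lambda^2}.$$

See Appendix B.4 for the proof. In particular, Theorem 3.2 covers ALIME with Gaussian perturbations and any Lipschitz encoder, provided $n\ge2d$ and $\Lambda+\log n=d^{o(1)}$.

## 4 Finite-budget explanations in LIME

### 4.1 Exponentially many LIME samples are worth $O(d)$ GLIME samples

Fix $\sigma$ and put $b=1/\sigma^2$. Let $\mathrm{KL}(q)=q\log(2q)+(1-q)\log(2-2q)$. We consider budgets with
$$n/d\to\infty,\qquad \limsup\ \frac{\log n}{d}<\mathrm{KL}(q_\sigma).\tag{1}$$
The upper end is the sample size that importance sampling needs to pass from $P$ to $\widetilde P$ [6].

Write $\kappa=e^{-bu}$ and $\ell(s)=1/(1+e^{bs})$. Then $h=\ell(k-u)$ is a softened indicator of the Hamming ball of radius $u$ around the explained image. Set
$$q=u/d,\qquad \beta=\log\frac{1-q}q,\qquad \sigma_n=\beta^{-1/2},$$
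so that $q=q_{\sigma_n}$. Finally, let
$$\Theta_\beta(u)=\frac b\beta\cdot\frac{\sum_{j\in\mathbb Z}e^{\beta j}\,\ell(j-u)(1-\ell(j-u))}{\sum_{j\in\mathbb Z}e^{\beta j}\,\ell(j-u)} .$$
As a function of $u$, this is positive, nonconstant and 1-periodic, with mean 1 (Appendix B.6).

The *sensitivity* of $f$ is $\max_z\sum_j|f(z)-f(z^{\oplus j})|$, where $z^{\oplus j}$ is $z$ with bit $j$ flipped. For an average of decision trees, it is at most their depth.

**Theorem 4.1.** *For image LIME under (1), the following hold.*

*(a) We have $d\,\mathrm{KL}(q)=(1+o(1))\log(n/d)$. Moreover $N=O(d)$, and*
$$1-\frac dN=\frac Dd=(1+o(1))\,\frac{\sigma^2}{\sigma_n^2}\,\Theta_\beta(u).$$

*(b) Let $\varepsilon=(\log(n/d))^{-1/2}$. Uniformly in $f$ and in the deterministic unit vector $v$,*
$$v^\top(\hat w-w(Q))=O_P(\varepsilon),\qquad q(1-q)\|\hat w-w(Q)\|^2=\frac dD\big(\mathbb E_Q[hr^2]+O_P(\varepsilon)\big).$$

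*(c) Suppose $f$ has sensitivity $o(\sqrt d)$. Let $s^2$ be the population mean squared residual of GLIME-Binomial with width $\sigma_n$. Then $\|w(Q)-w^{\rm Bin}(\sigma_n)\|\to0$, and*
$$\|\hat w-w^{\rm Bin}(\sigma_n)\|^2=\Big(\frac{s^2}{q(1-q)}+o_P(1)\Big)\frac d{N-d}.$$
*GLIME-Binomial with width $\sigma_n$ and $\lceil N\rceil$ samples satisfies the same formula.*

See Appendix B.5 for the proof. When $\log n=o(d)$, we have $\mathrm{KL}(q)\sim\beta^2/8$, and part (a) becomes
$$N=d+(1+o(1))\,\sigma^2\,\Theta_\beta(u)\sqrt{8d\log(n/d)} .$$
Thus at every such budget, LIME has the error of a regression with barely more samples than unknowns.

### 4.2 More samples can make LIME less stable

Let $\Delta(n)=\|\hat w-\hat w'\|^2$ be the disagreement between two independent runs with budget $n$.

**Corollary 4.2.** *In the setting of Theorem 4.1(c), suppose $s^2$ is bounded away from zero. Then*
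$$\Delta(n)=(2+o_P(1))\,\frac{s^2}{q(1-q)}\Big(\frac{\sigma_n^2}{\sigma^2\,\Theta_\beta(u)}-1\Big).$$
*There are a constant $c>0$ and budgets $n\le n_1<n_2=O(n)$, not depending on $f$, such that $\Delta(n_2)\ge(1+c)\Delta(n_1)$ with probability tending to one. If $\log n=o(d)$, they can be chosen so that $n_2=(1+o(1))n$ and*
$$\frac{\Delta(n_2)}{\Delta(n_1)}\ge\frac14\sinh\frac1{2\sigma^2}-o_P(1).$$

See Appendix B.6 for the proof. At the default $\sigma=0.25$, the last constant exceeds 372. The hypotheses hold already for $f(z)=z_1z_2$.

The radius $u$ passes through order $d$ periods over the range (1), so there are order $d$ rises and falls. Intuitively, a peak occurs when the innermost occupied shells together hold about $d$ samples. LIME then nearly interpolates those samples, and the next shell is too lightly weighted to steady the fit.

## 5 Related work

**Theory of LIME.** Garreau and von Luxburg [3], Garreau and Mardaoui [4], and Tan et al. [2] prove concentration around the infinite-sample explanation for sufficiently large $n$. We describe the estimator at budgets where it has a different center.

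**Weighted regression in high dimension.** The closest work is by Niu, Liao, Ling and Mahoney [7]. They derive a saturation formula, and corrected weights, for the expected inverse of a subsampled Gram matrix. Their sample-size condition corresponds to $h=O(1/\log d)$ everywhere. Niu, Garg, Dereziński and Liao [8] analyze and correct the related bias of subsampled least squares. El Karoui and Purdom [9] compute the variance of weighted least squares for a correct linear model, with weights independent of the data and $n$ proportional to $d$. Our variance factor agrees with theirs in that setting.

Theorem 3.2 allows an arbitrary nonlinear response, feature-dependent weights and exponentially many samples. It also allows the typical leverage under $Q$ to tend to 1. The application to LIME needs all of these at once.

**Kernel averages and multiple descent.** For kernel density estimation and kernel smoothing with exponentially many samples, random-energy-model analyses show condensation onto the nearest samples [10, 11]. Moisescu-Pareja and Dohmatob [12] find interpolation peaks at cumulative group sizes as the width of a random-feature model grows, for groups with widely separated scales. Our peaks have a related cause. They arise at a fixed kernel width and a fixed model size, and their number grows with $d$.

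**Proof techniques.** We use leave-one-out analysis [13], Mendelson's small-ball method [14], and the idea of fluctuation averaging from random matrix theory [15].

## 6 Conclusion

At a finite budget, a weighting function acts through its saturated form $h$, which determines both the neighborhood explained and the number of samples that count. For LIME, the neighborhood is wider than requested and the error is not monotone in the budget. These results are asymptotic in $d$, and we have not measured the effects on real images. They do not cover ridge regularization or the top-$K$ Jaccard index.

## A More discussions

### A.1 Which samplers can weights imitate?

Let $\rho P$ be a desired sampler, with $\rho>0$. The identity $Q=\rho P$ means $h=d\rho/n$. It is therefore attainable exactly when $\rho<n/d$ almost surely, and only by
$$\pi\propto\frac{\rho}{1-d\rho/n}.$$
This is the correction of [7]. Under its hypotheses, Theorem 3.2 shows that the correction remains valid when leverages are of order one. The usual choice $\pi=\rho$ gives $Q=\rho P$ only for constant $\rho$.

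For example, take standard Gaussian $x$, $n=2d$ and $f=\mathbf 1\{x_1>0\}$. Weight the half-spaces $x_1>0$ and $x_1\le0$ in the ratio $3:1$. The infinite-sample attribution of feature 1 is $\frac34\mathbb E|x_1|$. But $\kappa=\sqrt3$, so
$$\hat w_1\to\frac{\sqrt3}{1+\sqrt3}\,\mathbb E|x_1|\quad\text{in probability}.$$
Recovering the factor $\frac34$ requires the ratio $9:1$.

### A.2 Fitting an intercept

With an intercept, replace $d$ by $d+1$ in Section 3. Theorem 4.1(a) is unchanged. Part (b) holds for the centered attributions, obtained by subtracting from each attribution vector its mean coordinate. The modification is given at the end of Appendix B.5.

## B Proofs

**Conventions for B.1–B.3.** Rescale $\pi$ so that $\kappa=1$. Write $a\lesssim a'$ if $a\le K^Ca'$ for an absolute constant $C$. The constant $C_0$ is chosen last, sufficiently large compared with all these exponents.

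A quantity is *negligible* if it is $O(d^{-m})$ for every $m$. Since $D\le d$ and $\varepsilon\to0$, eventually $D\ge\sqrt d$ and $K\le d^{1/(2C_0)}$. Hence $\exp(-\sqrt D/K^C)$ is negligible.

Put $X=(r,x)\in\mathbb R^{d+1}$. We have $\mathbb E_Qr^2\le1$, and (A2) gives $\|w(Q)\|\le K$. By (A1), for $\mu\in\{Q,Q'\}$, unit vectors $y$ and fixed $p$,
$$\|y^\top X\|_{L^p(\mu)}\lesssim1.\tag{2}$$
Suppose $G\succeq0$ is deterministic, with $\|G\|\lesssim1/D$ and $1/5\le\operatorname{tr}G\le9$. Applying (A1) to $G^{1/2}$ gives
$$\|x^\top Gx-\operatorname{tr}G\|_{L^p(\mu)}+\big\|\|Gx\|\big\|_{L^p(\mu)}\lesssim D^{-1/2},\qquad \mu(x^\top Gx<1/10)\text{ is negligible}.\tag{3}$$

We often change measure. Inside an expectation, a factor $h_i$ can be replaced by $d/n$ if sample $i$ is drawn from $Q$. Likewise, $g_i$ can be replaced by $D/n$ if it is drawn from $Q'$.

### B.1 The weighted Gram matrix has no small eigenvalue

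Let $A(M)=\sum_{i\in M}\pi_ix_ix_i^\top$. Put $\eta=D/K^{C_1}$ for a large absolute constant $C_1$. Call $M$ *balanced* if $|\sum_Mh_i-d|\le D/10$. Call it *good* if $A(M)\succeq\eta I$ and $1/5\le\operatorname{tr}A(M)^{-1}\le8$.

**Lemma B.1.** *For a fixed $M\subseteq[n]$ with $|M|\ge n-2$, the probability that $M$ is balanced but not good is negligible.*

*Proof.* Reserve a fixed set $J\subset M$ of size $\lfloor nD/(20d)\rfloor$. By Chernoff's bound, outside a negligible event,
$$\sum_Jh_i\le D/10,\qquad\sum_{M\setminus J}g_i\ge0.9D .$$

**Regularized traces.** For $L\in\{M,M\setminus J\}$, put $R_L=(A(L)+\eta I)^{-1}$ and $s_i=x_i^\top R_{L\setminus i}x_i$. The Sherman–Morrison formula gives
$$\sum_{i\in L}\frac{\pi_is_i}{1+\pi_is_i}=d-\eta\operatorname{tr}R_L,\qquad0\le\operatorname{tr}R_{L\setminus i}-\operatorname{tr}R_L\le1/\eta.\tag{4}$$

Call $i$ atypical if $|\sqrt{s_i}-\sqrt{\operatorname{tr}R_{L\setminus i}}|>1/5$. When sample $i$ has law $Q$, this has negligible probability by (A1). By change of measure and Cauchy–Schwarz, $\sum_{i\text{ atypical}}h_i(1+s_i)$ has negligible mean. We may therefore assume this sum is at most 1.

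Suppose $M$ is balanced. If $\operatorname{tr}R_{M\setminus J}\ge4$, each typical $i$ has $s_i\ge2$. It contributes at least $2h_i/(1+h_i)\ge h_i+g_i/2$ to (4). This yields the contradiction
$$d\ge d-0.2D+0.45D-\tfrac32 .$$
If $\operatorname{tr}R_M\le1/5$, each typical $i$ has $s_i\le1/2$. It contributes at most $h_i/(2-h_i)\le h_i-g_i/2$. This yields the contradiction
$$d-\eta/5\le d+0.1D-0.45D+1 .$$
Hence $\operatorname{tr}R_{M\setminus J}<4$ and $\operatorname{tr}R_M>1/5$.

**Removing the regularization.** Condition only on the samples in $M\setminus J$, and suppose $R=R_{M\setminus J}$ has trace below 4. Define
$$V=\{v:\|v\|=1,\ v^\top R^{-1}v\le2\eta\},\qquad F(v)=\sum_Jh_i\min(|v^\top x_i|,1).$$
For $\xi=v^\top x$, Cauchy–Schwarz, (A2) and (2) give
$$\mathbb E_Q\min(|\xi|,1)\ge\frac{(\mathbb E_Q\xi^2)^2}{\mathbb E_Q(|\xi|^3+\xi^4)}\ge\theta:=K^{-C}.$$
Thus $\mathbb EF(v)\ge\theta D/21$.

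If $V$ is nonempty, let $Z=\sup_V(\mathbb EF-F)$. Symmetrization and contraction [16], with independent signs $\epsilon_i$, give
$$\mathbb EZ\le2\sqrt{2\eta}\ \mathbb E\Big\|R^{1/2}\sum_J\epsilon_ih_ix_i\Big\|\lesssim\sqrt{\eta D}.$$
The implied constant does not depend on $C_1$, so we can choose $C_1$ to make $\mathbb EZ\le\theta D/200$.

The centered summands are bounded by 1 and have total variance at most $D$. Bousquet's inequality [16] therefore gives
$$\mathbb P\big(Z>2\mathbb EZ+\sqrt{2Ds}+2s\big)\le e^{-s}.$$
Take $s$ to be a small multiple of $\theta^2D$. Outside a negligible event, $F\ge\theta D/42$ on $V$. Since $\pi_i\ge h_i$, every $v\in V$ then satisfies
$$v^\top A(J)v\ge\frac{F(v)^2}{\sum_Jh_i}\ge\frac{\theta^2D}{200}\ge\eta,$$
again for large $C_1$.

Unit vectors outside $V$ satisfy $v^\top A(M\setminus J)v>\eta$. Hence $A(M)\succeq\eta I$, and so $2A(M)\succeq R^{-1}$. It follows that $1/5<\operatorname{tr}R_M\le\operatorname{tr}A(M)^{-1}\le8$. ∎

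### B.2 Leave-one-out sums concentrate

For $T\subset[n]$ with $|T|\le2$, define
$$G_T=A([n]\setminus T)^{-1},\qquad\delta_T=G_T\sum_{i\notin T}\pi_ir_ix_i,\qquad\zeta_T=(1,-\delta_T),\qquad S_T=\|\zeta_T\|.$$
Set $\delta_T=0$ if the matrix is singular. We omit the subscript when $T=\emptyset$, so that $\delta=\hat w-w(Q)$ whenever $G$ exists. Put
$$t_i=x_i^\top G_ix_i,\qquad a_i=\frac{\pi_i}{1+\pi_it_i},\qquad a_i'=\frac{\pi_i}{(1+\pi_it_i)^2},\qquad e_i=X_i^\top\zeta_i .$$
When $G_i$ exists, Sherman–Morrison gives
$$\delta-\delta_i=a_ie_iG_ix_i,\qquad r_i-x_i^\top\delta=\frac{e_i}{1+\pi_it_i}.\tag{5}$$
If $\pi_i\le1$ or $t_i\ge1/10$, then $a_i\le10h_i$.

We normalize $\zeta_T$ so that no prior bound on $\delta$ is needed. Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac1{40},\frac1{40}]$ and vanishes outside $[-\frac1{20},\frac1{20}]$. Set
$$\omega_T=\chi\Big(\frac{\sum_{i\notin T}h_i-d}{D}\Big)\frac{\zeta_T}{S_T}.$$

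**Lemma B.2.** *Let $(\alpha,\mu,m)$ be $(h,Q,d)$ or $(g,Q',D)$. Let $\psi(X,\omega)$ be $(X^\top\omega)^2$, or $(X^\top y)(X^\top\omega)$ for a fixed unit vector $y$. Put $\Psi(\omega)=\mathbb E_{X\sim\mu}\psi(X,\omega)$. Then*
$$\Big\|\sum_i\alpha_i\psi(X_i,\omega_i)-m\Psi(\omega)\Big\|_{L^2}\lesssim\frac m{\sqrt D}.$$

*Proof.* **Stability.** Let $|T|\le1$ and $j\notin T$. Let sample $j$ have law $P$, $Q$ or $Q'$, and let the other samples outside $T$ have law $P$. We claim that
$$\mathbb E\|\omega_T-\omega_{T\cup j}\|^2\lesssim1/D.\tag{6}$$
Both vectors vanish unless $[n]\setminus(T\cup j)$ is balanced. They are bounded by 1, so Lemma B.1 lets us assume that this set is good. By (3), we may also assume that $\pi_j\le1$ or $x_j^\top G_{T\cup j}x_j\ge1/10$. For the law $P$, this step uses $P(\{\pi>1\}\cap E)\le2Q(E)$.

Identity (5), applied to the samples outside $T$, now gives
$$\|\omega_T-\omega_{T\cup j}\|\le\frac CD+20h_j\|G_{T\cup j}x_j\|\,\frac{|X_j^\top\zeta_{T\cup j}|}{S_{T\cup j}}.$$
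Then (2) and (3) prove (6). For the law $P$, use $\mathbb E_P[h^2\phi]\le\mathbb E_Q\phi$ for $\phi\ge0$.

**Averaging.** Put $U_i(\cdot)=\alpha_i\psi(X_i,\cdot)-\frac mn\Psi(\cdot)$. It has mean zero over sample $i$ whenever its argument does not depend on that sample. By (2), $\sum_i\mathbb EU_i(\omega_i)^2\lesssim m$. For $i\ne j$, the centering gives
$$\mathbb E\,U_i(\omega_i)U_j(\omega_j)=\mathbb E\big[(U_i(\omega_i)-U_i(\omega_{ij}))\,(U_j(\omega_j)-U_j(\omega_{ij}))\big].$$

Split each factor into its $\alpha\psi$ part and its $\Psi$ part, and change measure wherever $\alpha_i$ or $\alpha_j$ occurs. Each of the four resulting terms is $(m/n)^2$ times the mean of a product of two increments of $\psi$ or $\Psi$. In an increment of $\psi(X_i,\cdot)$, the vector $X_i$ has law $\mu$ and is independent of both arguments. By (2) and (6), every increment has $L^2$ norm $\lesssim D^{-1/2}$. Therefore
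$$\mathbb E\Big(\sum_iU_i(\omega_i)\Big)^2\lesssim m+m^2/D\lesssim m^2/D .$$
Finally, (6) with $T=\emptyset$ lets us replace $\frac mn\sum_i\Psi(\omega_i)$ by $m\Psi(\omega)$ within the same error. ∎

### B.3 Proof of Theorem 3.2

**A likely event.** Let $\mathcal G_i$ be the event that $G_i$ exists, $\|G_i\|\le2/\eta$ and $1/5\le\operatorname{tr}G_i\le9$. It is independent of sample $i$. Put $\gamma_i=10h_i\|G_ix_i\||e_i|/S_i$. Let $\Omega$ be the event that:

1. $|\sum h_i-d|\le D/50$ and $D/2\le\sum g_i\le2D$;
2. $[n]$ is good and every $\mathcal G_i$ holds;
3. every $i$ has $\pi_i\le1$ or $t_i\ge1/10$;
4. every $i$ has $\gamma_i\le1/2$.

We show that $\mathbb P(\Omega)\to1$. Since $n$ may be exponential, each union bound is weighted by $h_i$.

Item 1 follows from Chebyshev's inequality. It makes $[n]$ and every $[n]\setminus i$ balanced.

For item 2, the expected number of indices with $h_i\ge d^{-2}$ is at most $d^3$. Lemma B.1 and independence handle all of them. The probability that some other index has $h_i\|x_i\|^2\ge1$ is at most $d\,\mathbb E_Q[\|x\|^2;\|x\|>d]$, which is negligible. Deleting any one of these other indices thus lowers the least eigenvalue by at most 2. The trace bounds follow from $0\le\operatorname{tr}G_i-\operatorname{tr}G\le\|G_i\|$.

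By (3) and change of measure, the probability that item 2 holds and item 3 fails is at most $2d$ times a negligible quantity. For item 4, use
$$\sum_i\mathbb E[\gamma_i^6;\mathcal G_i]\lesssim d/D^3\le\sqrt d/D .$$

We also record an averaging bound. For nonnegative $\phi_i$ defined symmetrically in the samples, Jensen's inequality and change of measure give
$$\Big\|\mathbf 1_\Omega\sum_i\alpha_i\phi_i\Big\|_{L^p}\le2m\,\|\phi_1\mathbf 1_{\mathcal G_1}\|_{L^p},\tag{7}$$
where sample 1 has law $\mu$ on the right.

**The weights saturate.** Put $t=\operatorname{tr}G$ and $\nu_i=|t_i-\operatorname{tr}G_i|+2/\eta$. On $\Omega$, we have $|t_i-t|\le\nu_i$. By (2) and (3), the norms on the right of (7) are $\lesssim D^{-1/2}$ for $\phi=\nu$ and for $\phi=\gamma$.

The map $s\mapsto\pi_is/(1+\pi_is)$ has derivative comparable to $g_i$ on $[1/5,8]$. On $\Omega$, its derivative is at most $100g_i$ between $t_i$ and $t$. Since $\sum_ia_it_i=d$, it follows that
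$$D|t-1|\lesssim\Big|\sum_ih_i-d\Big|+\sum_ig_i\nu_i .$$
The first term has $L^4$ norm $O(\sqrt d)$. By (7), $\|\mathbf 1_\Omega(t-1)\|_{L^4}\lesssim\sqrt d/D$.

The mean value theorem also gives, on $\Omega$,
$$|ta_i-h_i|\lesssim h_i\nu_i+g_i|t-1|,\qquad|ta_i'-g_i|\lesssim g_i(\nu_i+|t-1|).$$
On $\Omega$, the cutoffs in $\omega$ and in every $\omega_i$ equal 1. By (5), $|S-S_i|\le\gamma_iS_i$, so $e_i/S=(1+O(\gamma_i))X_i^\top\omega_i$. Combining these estimates with (7), Hölder's inequality and Lemma B.2 gives, for unit vectors $y$,
$$\Big\|\frac{\mathbf 1_\Omega}S\Big(t\sum_ia_ie_iX_i^\top y-d\,\mathbb E_Q[(X^\top y)(X^\top\zeta)]\Big)\Big\|_{L^2}\lesssim\frac d{\sqrt D},\tag{8}$$
$$\Big\|\frac{\mathbf 1_\Omega}{S^2}\Big(t\sum_ia_i'e_i^2-D\,\mathbb E_{Q'}(X^\top\zeta)^2\Big)\Big\|_{L^2}\lesssim\sqrt d.\tag{9}$$
The inner expectations are over a fresh $X$, with $\zeta$ held fixed.

**Fixed directions.** By (5), the normal equations read $\sum_ia_ie_ix_i=0$. Also $\mathbb E_Q[rx]=0$. Apply (8) with $y$ proportional to $(0,(\mathbb E_Qxx^\top)^{-1}v)$. For every fixed unit vector $v$, this gives
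$$\|\mathbf 1_\Omega\,v^\top\delta/S\|_{L^2}\lesssim D^{-1/2}.\tag{10}$$

**The squared norm.** The normal equations and (5) imply the exact identity
$$\sum_ia_ie_ir_i=\sum_ia_ie_i(r_i-x_i^\top\delta)=\sum_ia_i'e_i^2 .$$
Evaluate the left side by (8) with $y=(1,0)$, and the right side by (9). With $\mathcal E=K^C(Sd/\sqrt D+S^2\sqrt d)$, we obtain
$$d\,\mathbb E_Qr^2=D\,\mathbb E_{Q'}(r-x^\top\delta)^2+O_P(\mathcal E).\tag{11}$$
The vector $\mathbb E_{Q'}[rx]$ is deterministic and has norm $\lesssim1$. By (10), the cross term in (11) is $O_P(\mathcal E)$.

For the quadratic term, let $(\lambda_j,v_j)$ be the eigenpairs of $\mathbb E_{Q'}xx^\top-I$. Applying (A1) to the projections onto its positive and negative eigenspaces gives $\sum_j|\lambda_j|\lesssim\sqrt d$. By (10),
$$\mathbb E\Big[\mathbf 1_\Omega S^{-2}\sum_j|\lambda_j|(v_j^\top\delta)^2\Big]\lesssim\sqrt d/D .$$
Hence $D\,\mathbb E_{Q'}(x^\top\delta)^2=D\|\delta\|^2+O_P(\mathcal E)$.

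Since $h-g=h^2$, we have $d\,\mathbb E_Qr^2-D\,\mathbb E_{Q'}r^2=d\,\mathbb E_Q[hr^2]$. Since $S^2=1+\|\delta\|^2$, we have $\mathcal E=O(\varepsilon)(d+D\|\delta\|^2)$. So (11) becomes
$$D\|\delta\|^2=d\,\mathbb E_Q[hr^2]+O_P(\varepsilon)\,(d+D\|\delta\|^2).$$
As $\varepsilon\to0$ and $\mathbb E_Q[hr^2]\le1$, this forces $D\|\delta\|^2=O_P(d)$, and the second assertion follows. Substituting $S=O_P(\sqrt{d/D})$ into (10) proves the first. ∎

### B.4 Proof of Proposition 3.3

(a) The function $\|Bx\|$ is convex and $\|B\|$-Lipschitz, and $\mathbb E_P\|Bx\|^2=\|B\|_F^2$. The three continuous product measures satisfy a dimension-free Poincaré inequality. The Bernoulli product satisfies Talagrand's convex concentration inequality. In each case [17],
$$P\big(\,\big|\|Bx\|-\|B\|_F\big|>s\|B\|\,\big)\le Ce^{-cs}.$$
Both $Q$ and $Q'$ have density at most $n/D$ with respect to $P$. Integrating the tail bound $\min(1,C(n/D)e^{-cs})$ gives (A1).

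(b) We have $\|\nabla h\|\le\Lambda g\le\Lambda h$. For a unit vector $v$, put $m^2=\mathbb E_Q(v^\top x)^2$. Gaussian integration by parts gives
$$m^2=1+\mathbb E_Q[(v^\top x)\,\partial_v\log h]\ge1-\Lambda m,$$
so $m\ge1/(1+\Lambda)$. The Gaussian Poincaré inequality gives
$$\frac dn\Big(1-\frac dn\Big)-\frac Dn=\operatorname{Var}_Ph\le\Lambda^2\,\mathbb E_Pg^2\le\Lambda^2\frac Dn,$$
which is the bound on $D$. ∎

### B.5 Proof of Theorem 4.1

Constants may now depend on $\sigma$ and on the gap in (1).

**The law of the number of removed features.** Regard $n(u)=d/\mathbb E_P\ell(k-u)$ as a decreasing function of a real parameter $u$. Call a sequence of values of $u$ *admissible* if $\beta\sqrt d\to\infty$ and $\limsup\beta<b$. We first treat admissible $u$.

Put $j_0=\lfloor u\rfloor$ and
$$m_j=\binom dj\binom d{j_0}^{-1}e^{-\beta(j-j_0)} .$$
The ratio $\binom d{j+1}/\binom dj$ decreases in $j$. For $|j-u|=o(d)$, its logarithm is $\beta+O((|j-u|+1)/d)$. Hence $m_j\le e^{C|j-j_0|/d}$ for all $j$, and $m_j\to1$ uniformly on $|j-u|\le L/\beta$ for each fixed $L$.

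The function $e^{\beta s}\ell(s)$ is comparable to $e^{\beta s}$ for $s\le0$, and to $e^{-(b-\beta)s}$ for $s\ge0$. Also $e^{\beta s}\ell(s)(1-\ell(s))\le e^{-(b-\beta)|s|}$. Therefore
$$F_0:=\sum_je^{\beta(j-u)}\ell(j-u)\asymp\frac1\beta,\qquad F_1:=\sum_je^{\beta(j-u)}\ell(j-u)(1-\ell(j-u))\asymp1 .$$
Since $1/d=o(\beta)$, inserting the factors $m_j$ changes each sum by a factor $1+o(1)$. Consequently,
$$\frac Dd=(1+o(1))\frac{F_1}{F_0}=(1+o(1))\frac\beta b\,\Theta_\beta(u)\asymp\beta,$$
$$Q(k=j)\le C\beta e^{-c\beta|j-u|},\qquad Q'(k=j)\le Ce^{-c|j-u|}.\tag{12}$$
Moreover $Q(k=j)\ge c\beta$ for $u-2-1/\beta\le j\le u$. Since $h\ge1/2$ there, $\mathbb E_Qh$ is bounded below, and so $N=O(d)$.

Stirling's formula gives $2^{-d}\binom d{j_0}\asymp d^{-1/2}e^{-d\,\mathrm{KL}(q)}$. Using $\mathrm{KL}(q)\asymp\beta^2$, we get
$$\log(n(u)/d)=d\,\mathrm{KL}(q)+\log(\beta\sqrt d)+O(1)=(1+o(1))\,d\,\mathrm{KL}(q).$$

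Now let $n$ satisfy (1). Define $q_\pm<1/2$ by $d\,\mathrm{KL}(q_\pm)=(1\pm c)\log(n/d)$, for a small constant $c$. Both $dq_\pm$ are admissible. By the last display they bracket the true $u$, which is therefore admissible. This proves (a), and shows that $\sqrt d/D\asymp(\log(n/d))^{-1/2}$.

**Checking Assumption 3.1.** Let $\Pi$ be the projection onto $\mathbf 1^\perp$, and put $\tau=q(1-q)$. Use the equivalent features
$$x=\big(\Pi z/\sqrt\tau,\ \mathbf 1^\top z/d\big)\in\mathbf 1^\perp\times\mathbb R .$$
An attribution vector $w$ has coefficients $(\sqrt\tau\,\Pi w,\ \mathbf 1^\top w)$ in these features.

Under $Q$ or $Q'$, conditionally on $k$, the vector $z$ is uniform among those with $k$ zeros. Thus $\Pi z$ has mean zero and covariance $\tau_k\Pi$, where
$$\tau_k=\frac{k(d-k)}{d(d-1)},\qquad|\sqrt{\tau_k}-\sqrt\tau|\le\frac{C(|k-u|+1)}d .$$

For this conditional law, every convex 1-Lipschitz function deviates from its median by more than $s$ with probability at most $Ce^{-cs^2}$, with absolute constants [18]. So $\|B\Pi z\|$ is within $C\sqrt p\,\|B\|$ of $\sqrt{\tau_k}\|B\Pi\|_F$ in $L^p$.

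By (12), $\|k-u\|_{L^p}\le Cp\sqrt d$. Since $\|B\|_F\le\sqrt d\|B\|$, replacing $\tau_k$ by $\tau$ costs at most $Cp\|B\|$. The last coordinate of $x$ is bounded, so it changes $\|Bx\|$ and $\|B\|_F$ by at most $\|B\|$. This proves (A1) with $K=O(1)$.

The matrix $\mathbb E_Qxx^\top$ is block diagonal, with blocks $(1+o(1))\Pi$ and $(1-q)^2+o(1)$. This proves (A2).

Apply Theorem 3.2, and write the error in the new features as $(\delta_\perp,\delta_0)$. Then $\hat w-w(Q)=\delta_\perp/\sqrt\tau+\delta_0\mathbf 1/d$, and $\delta_0=O_P(\varepsilon)$. Part (b) follows.

**Comparison with GLIME-Binomial.** Let $z$ have law $Q$ or $hQ/\mathbb E_Qh$. Let $z'$ have the GLIME-Binomial law with width $\sigma_n$. Couple them by drawing their counts $k,k'$ independently, and removing the first $k$ and $k'$ features of one uniformly random ordering. Then $\mathbb E|k-k'|=O(\sqrt d)$.

With probability $1-o(1)$, both counts are at most $3d/4$. In that case, each step between the two vectors removes a uniform choice among at least $d/4$ features. The expected absolute change of $f$ in one step is at most $4/d$ times its sensitivity. Hence $\mathbb E(f(z)-f(z'))^2\to0$.

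Up to sign, $z-z'$ is the indicator of a uniformly random set of size $|k-k'|$. The covariance formula above therefore gives
$$\sup_{\|v\|=1}\mathbb E\big(v^\top(x-x')\big)^2\to0 .$$

It follows that $\mathbb E\,xx^\top$ and $\mathbb E\,xf$ differ by $o(1)$ in norm between the two laws. By (A2), $\|w(Q)-w^{\rm Bin}(\sigma_n)\|\to0$, and the same holds for the coefficients in the features $x$. The two residuals then differ by $o(1)$ in $L^2$ under either coupling. Thus $\mathbb E_Q[hr^2]=(s^2+o(1))\mathbb E_Qh$. Since $\mathbb E_Qh$ is bounded below, (b) gives the formula in (c).

For GLIME-Binomial with $\lceil N\rceil$ samples, we have $h=d/\lceil N\rceil$, and $D$ changes by $O(1)$. The same verification of Assumption 3.1 applies, so Theorem 3.2 gives the same formula.

**Intercept.** Use the features $x=(\Pi z/\sqrt\tau,\ 1,\ (k-\mathbb E_Qk)/\operatorname{sd}_Qk)$. Our upper and lower bounds on $Q(k=j)$ give $\operatorname{sd}_Qk\asymp1/\beta$. By (12), the last coordinate has $L^p$ norm $O(p)$ under $Q$ and $Q'$, so (A1) still holds. The three blocks are orthogonal under $Q$, which gives (A2). The errors in the last two coordinates are $O_P(\varepsilon)$, proving the claim of Appendix A.2. ∎

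### B.6 Proof of Corollary 4.2

**The disagreement.** Put $\delta=\hat w-w(Q)$ and $\delta'=\hat w'-w(Q)$. Conditionally on the second run, Theorem 4.1(b) gives $\delta^\top\delta'=o_P(1)\|\delta'\|$. The formula for $\Delta(n)$ follows from parts (a) and (c), because $d/(N-d)=d/D-1$ is bounded below.

**The periodic factor.** For $0<\beta<b$, let $H(u)=\sum_je^{\beta j}\ell(j-u)$. Then
$$\Theta_\beta=\frac{H'}{\beta H},\qquad H(u+1)=e^\beta H(u).$$
So $\Theta_\beta$ is 1-periodic with mean 1. If it were constant, $H$ would be a multiple of $e^{\beta u}$. This is impossible, since $H$ extends meromorphically with poles where $e^{-bu}=-1$.

As $\beta\to0$, we have $\beta F_0\to1$ uniformly in $u$. Hence $\Theta_\beta$ extends continuously to
$$\Theta_0(u)=b\sum_j\ell(j-u)(1-\ell(j-u)),$$
which also has poles and is nonconstant. By compactness, $\max\Theta_\beta/\min\Theta_\beta$ is bounded away from 1 when $\beta$ ranges over a compact subset of $[0,b)$.

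**Choosing the budgets.** Differentiating the definition of $n(u)$ gives $(\log n)'(u)=-bD/d\asymp-\beta$. Thus decreasing $u$ by at most 2 multiplies $n$ by $e^{O(\beta)}$, and rounding $n$ to an integer changes $u$ by $o(1)$. Over such an interval, $\beta$ and $q(1-q)$ change by factors $1+o(1)$. So does $s^2$, by the coupling in B.5.

Decrease $u$ to the next maximum of $\Theta_\beta$ to obtain $n_1$, and then to the following minimum to obtain $n_2$. For $A\ge B>1$, we have $(A-1)/(B-1)\ge A/B$. Therefore
$$\frac{\Delta(n_2)}{\Delta(n_1)}\ge\frac{\max\Theta_\beta}{\min\Theta_\beta}-o_P(1).$$

If $\log n=o(d)$, then $\beta\to0$ and $n_2=(1+o(1))n$. Finally,
$$\Theta_0(0)\ge\frac b4,\qquad\Theta_0(\tfrac12)\le2b\sum_{j\ge0}e^{-b(j+1/2)}=\frac b{\sinh(b/2)},$$
which gives the stated ratio. ∎
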